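\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\title{{\bf Hopfield Type Networks with a Preassigned Class of Ground States
and No Other Fixed Points (asymptotic results)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider symmetric networks with $n$ visible neurons, additional hidden
neurons and connections of unrestricted size. For any $K$ patterns,
$n^{1+\varepsilon}\le K\le 2^{n-1}$, we construct a network whose only fixed
points are $K$ ground states, one for each pattern. Started from any cue with
its hidden neurons at rest, it recalls a nearest pattern under every order of
asynchronous updates. When $K$ is superpolynomial in $n$, the network has
$(1+o(1))\big(8\log\binom{2^n}{K}/(3\log K)\big)^{1/2}$ neurons. For almost all
sets of patterns this many are needed merely to obtain the right ground
states. For polynomial $K$ the size is optimal up to a factor depending on
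$\varepsilon$.
\end{abstract}

We study networks of $N$ neurons $\sigma_i=\pm1$ with a real symmetric
connection matrix $\bf J$ having zero diagonal. Along a {\it trajectory} the
neurons flip one at a time, in any order, and every flip strictly increases
$$F(\vec\sigma)=\sum_{i,j}J_{ij}\sigma_i\sigma_j.\eqno(1)$$
In particular, a neuron in zero field keeps its state. The trajectory ends at
a {\it fixed point}, where no such flip is left. The global maxima of $F$ are
the {\it ground states}. We identify $\vec\sigma$ with $-\vec\sigma$ and take
$\sigma_N=1$. The first $n<N$ neurons are {\it visible}, and the others are
{\it hidden}.

Litinsky [1] found Hebb networks whose fixed points, except at finitely many
values of a parameter, form a single class on which $F$ is constant. These
networks can have very many ground states, and they have no metastable states.
In [2] he adjusted the construction so that the class becomes a set given in
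advance. This worked for special sets, and he asked how far the method
extends. We admit hidden neurons and all connection matrices, and ask:
{\it how many neurons does it take to make an arbitrary set of $K$ patterns
into such a class? Can the same network recall these patterns?}

It is known that the ground states alone can be prescribed, by embedding
Boolean circuits [3,4]. One hidden neuron per pattern is enough, and
$O(2^{n/2})$ hidden neurons are always enough [5]. The minimization of their
number is also studied for Ising machines [6]. The bound of [5] says nothing
about the other fixed points. Threshold circuits of size
$(2+o(1))\sqrt{2^n/n}$ recognize any set [7], but their usual conversion into
a symmetric network gives different inputs different values of $F$. The
networks of exponential capacity in [8] store specially structured sets and
have many spurious fixed points.

Let $A\subset\{\pm1\}^n$. We say that a network {\it realizes} $A$ if $A$ is
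the set of visible parts of its ground states. It realizes $A$ {\it perfectly}
if, in addition:

(i) it has exactly $|A|$ fixed points, and each is a ground state and a strict
local maximum of $F$;

(ii) the hidden neurons have a {\it rest state} $\vec h$ such that, for every
cue $\vec\xi\in\{\pm1\}^n$, every trajectory from $(\vec\xi,\vec h)$ ends at
the fixed point of a pattern of $A$ nearest to $\vec\xi$ in Hamming distance.

All logarithms are binary.

{\bf Theorem.} {\it Fix $\varepsilon>0$. Let $n\to\infty$,
$n^{1+\varepsilon}\le K\le2^{n-1}$ and $I=\log\binom{2^n}{K}$.

{\rm(a)} Every set of $K$ patterns is realized perfectly by a network with
$$N^2\le(1+o(1))\,\frac{8I}{3\log K-3\log n}.$$
In this network recall takes $N^{O(1)}$ flips.

{\rm(b)} For all but a fraction $o(1)$ of the sets of $K$ patterns, every
network that realizes the set, perfectly or not, has
$$N^2\ge(1-o(1))\,\frac{8I}{3\log K-\log n}.$$}

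If $\log K/\log n\to\infty$, the two bounds agree. For example, the least size
that serves all sets of $2^{n-1}$ patterns is
$$N=(1+o(1))\sqrt{\frac{8\cdot2^n}{3n}}.$$
For $K=n^\gamma$ the bounds on $N$ differ by the factor
$\sqrt{(3\gamma-1)/(3\gamma-3)}$, and we do not know the true constant.

The proof borrows several ideas. The uniqueness argument in (b) is that of
Chow [9], and the volume estimate is known (see [10]). Lemma 1 combines
Lindstr\"om's coin-weighing vectors [11] with the forcing of large weights,
as in [12]. Lemma 3 uses enumerative coding [13]. Computations are encoded by
the classical reduction from satisfiability to independent sets. Driving a
computation in a symmetric network by a counter of increasing weights comes
from [14].

\medskip
{\bf Proof of (b).} We have $K\log(2^n/K)\le I\le Kn$. So either $I\ge Kn/2$,
or $n<2\log K$ and $I\ge K$. In both cases
$$\log I=\log(Kn)-O(\log\log K).\eqno(2)$$

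Let a network of $N$ neurons realize $A$. Choose one ground state
$\vec\sigma^{(l)}$ for each pattern and form the Hebb matrix
$\sum_{l=1}^K\vec\sigma^{(l)}\vec\sigma^{(l)T}$. This matrix determines $A$.
Indeed, suppose another network, realizing a $K$-set $A'$, gives the same
matrix. The first network's $F$ then has the same sum over both lists of
states. Hence the second list consists of ground states of the first network,
so $A'\subseteq A$ and $A'=A$.

A Hebb matrix is integral and positive semidefinite, with diagonal $K$. If we
change its off-diagonal entries symmetrically by less than $1/2$ and raise its
diagonal to $K+N$, it becomes positive definite. So the number of Hebb matrices
is at most $(K+N)^{\binom N2}V_N$, where $V_N$ is the volume of the set of
positive definite matrices with unit diagonal. Given the leading $j\times j$
block $R$ of such a matrix, the next column lies in the ellipsoid
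$u^TR^{-1}u<1$, and $\det R\le1$. Therefore
$V_N\le\prod_{j<N}(2\pi e/j)^{j/2}$. For $N\le K$ the logarithm of the number
of realizable $K$-sets is thus at most
$$\frac{N^2}2\Big(\log K-\frac12\log N+O(1)\Big).\eqno(3)$$
This also counts smaller networks, since isolated hidden neurons can be added.

Fix $\delta\in(0,1)$ and take the largest $N$ with
$N^2\le(1-\delta)8I/(3\log K-\log n)$. Then $N\le K$, and (2) gives
$\log N=\frac12\log(Kn)-O(\log\log K)$. So (3) equals $(1-\delta+o(1))I$,
while there are $2^I$ sets. $\square$

\medskip
{\bf Proof of (a).} We use variables $0,1$ (off, on), with signs chosen so
that $A$ contains the zero vector. We write $|x|$ for the number of ones in
$x$. Any quadratic polynomial $E$ in $N-1$ such variables is $-F$ plus a
constant, so it suffices to construct an {\it energy} $E$ to be minimized. The
notation $[E_1;E_2;\ldots]$ means a sum $\sum M_iE_i$ whose positive weights
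decrease so fast that any two states are compared lexicographically.

Certain pairs of neurons will be declared {\it in conflict}. The first term of
the energy will always be the number $E_c$ of conflicting pairs with both
neurons on. Switching off a member of such a pair lowers $E_c$. Hence all fixed
points are conflict-free, and no flip from a conflict-free state creates a
conflict. A flip of $\sigma_N$ complements all the variables. There will be
four mutually conflicting neurons, so this flip too would create a conflict,
and we can ignore it.

Fix $\delta>0$ and put $N_0^2=(1+\delta)8I/(3\log(K/n))$. We shall use
$(1+o(1))N_0$ neurons. Let $k$ be the largest integer with $n2^kk^C\le N_0$,
where $C$ is a large absolute constant. By (2),
$$k=\tfrac12\log(K/n)-O(\log\log K).\eqno(4)$$
In particular $\log K$ and $\log N_0$ are $O(k)$, with constants depending on
$\varepsilon$. The exponents in the bounds $k^{O(1)}$ below do not depend on
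$C$. Therefore these bounds satisfy $n2^kk^{O(1)}=o(N_0)$.

Put $m=(k+1)2^k$ and $B=\lceil N_0/(knm)\rceil$. The {\it memory neurons}
$x_{c,i,j}$ have a colour $c\le k$, a block number $i\le B$ and a position
$j\le nm$. Their number is $(1+o(1))N_0$. Each block $(c,i)$ is divided into
$n$ {\it groups} of $m$ neurons. We first store about $3k/2$ bits per
connection between blocks. Then we turn the stored patterns into the only fixed
points. Finally we add recall.

\medskip
{\bf Storing words in the connections.} View $s\in\{0,1\}^m$ as a list
$(s_0,\ldots,s_k)$ of functions on the subsets of $\{1,\ldots,k\}$. For such a
function put
$$\hat\varphi(a)=\sum_{u\subseteq a}(-1)^{|a|-|u|}\varphi(u).$$
From now on $a$ ranges over the subsets with $|a|\ge2$, and $R_a=2^{|a|-1}$.
Order lexicographically the $R_a$ subsets of $a$ whose size has the parity of
$|a|$. For $0\le r\le R_a$ let $\varphi_{a,r}(u)$ be $1$ if $u\cap a$ is among
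the first $r$ of them, and $0$ otherwise. Then
$$\hat\varphi_{a,r}(a)=r,\qquad
\hat\varphi_{a,r}(a')=0\quad\hbox{if }a'\not\subseteq a,\eqno(5)$$
because in the second sum the terms cancel in pairs.

We need two kinds of vectors. The {\it key} $p_{a,\lambda}$, $1\le\lambda<k$,
has $s_\lambda=\varphi_{a,R_a}$, $s_{\lambda+1}=\varphi_{a,1}$ and all other
components zero. For a string of digits $\rho\in\{0,\ldots,R_a-1\}^k$, the
vector $q_{a,\rho}$ has $s_\lambda=\varphi_{a,\rho_\lambda}$ for
$\lambda\ge1$, and its component $s_0$ is $1$ at $a$ and $0$ elsewhere. Put
$$\Theta=2^{k^2},\qquad
\tau_a(\rho)=\sum_{\lambda=1}^k\rho_\lambda(-R_a)^{\lambda-1},\qquad
g(a,\rho)=\Theta^{6|a|}\tau_a(\rho)^2.$$
The map $\tau_a$ is injective, and $|\tau_a|\le\Theta$.

{\bf Lemma 1.} {\it Let $k$ be large. For any integers
$\pi_{a,\lambda}\in[0,m)$ and any digit strings $\rho_a^*$ there is an integer
linear form $w$ such that $w(p_{a,\lambda})=\pi_{a,\lambda}$ and
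$w(q_{a,\rho})+g(a,\rho)\ge0$, with equality exactly for $\rho=\rho^*_a$.}

{\it Proof.} We take $w=\sum_aw_a$, where
$$w_a(s)=\gamma_as_0(a)+\sum_{\lambda=1}^k\theta_{a,\lambda}\hat s_\lambda(a).$$
By (5), only the forms $w_{a'}$ with $a'\subseteq a$ contribute on
$p_{a,\lambda}$ and $q_{a,\rho}$. We choose them by induction on $|a|$, keeping
the coefficients of $w_a$ at most $3\Theta^{6|a|+2}$ in absolute value.

Fix $a$ and drop it from the notation. Put $H=\Theta^{6|a|}$ and
$u=\sum_{a'\subsetneq a}w_{a'}$. On the cube,
$$|u|+m\le2^k(1+k2^k)\,3H\Theta^{-4}+m\le H\Theta^{-3}.$$
Define $\theta^0_1=0$ and
$\theta^0_{\lambda+1}=\pi_\lambda-u(p_\lambda)-R\theta^0_\lambda$. Then
$|\theta^0_\lambda|\le H\Theta^{-2}$, so
$e(\rho)=u(q_\rho)+\sum_\lambda\theta^0_\lambda\rho_\lambda$ satisfies
$|e(\rho)|<H/2$. With $\tau^*=\tau(\rho^*)$ set
$$\theta_\lambda=\theta^0_\lambda-2H\tau^*(-R)^{\lambda-1},\qquad
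\gamma=H(\tau^*)^2-e(\rho^*).$$
These coefficients obey the required bound. We get
$w(p_\lambda)=u(p_\lambda)+R\theta_\lambda+\theta_{\lambda+1}=\pi_\lambda$ and
$$w(q_\rho)+g(a,\rho)=H(\tau(\rho)-\tau^*)^2+e(\rho)-e(\rho^*).$$
This is zero for $\rho=\rho^*$ and positive otherwise. $\square$

Let $P,Q$ be blocks, the colour of $P$ being smaller than that of $Q$. A
{\it query} has an {\it address}, places a vector $s$ in $P$ and a vector $t$
in $Q$, has a height $g$, and spells a binary {\it word}. There are two kinds.

{\it First kind.} The address consists of $P$, $Q$, a group of $P$, a key, and
an integer $1\le i\le(1-1/k)m$. The vector $s$ is the key in that group and zero
elsewhere. The vector $t$ is any vector with exactly $i$ ones in each group, and
$g=0$. Number the neurons of each group from $1$ to $m$, and let
$k'=k-\lceil3\log k\rceil$. The word consists of $n$ residues modulo $2^{k'}$,
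one for each group of $Q$. The residue is $r_i$ plus the sum of the numbers of
the ones of $t$ in that group. The shifts $r_i$ are chosen below.

{\it Second kind.} The address consists of $P$, $Q$, a position $j$ in $Q$ and
a subset $a$. Here $t$ is the unit vector $e_j$, and
$s=(q_{a,\rho^1},\ldots,q_{a,\rho^n})$ with arbitrary digit strings. The height
is $g=\sum_dg(a,\rho^d)$. The word is $(\rho^1,\ldots,\rho^n)$, of
$nk(|a|-1)$ bits.

There are $O(N_0^2/n)$ addresses, and every word has between $nk/2$ and $nk^2$
bits. The number of keys is $(1-o(1))m$, and
$\sum_ak(|a|-1)=(1-o(1))mk/2$. So for one pair of blocks the word lengths add up
to $(1-o(1))(nm)^2k$ for the first kind, and asymptotically to half of this for
the second. By (4), the total length over all addresses is
$$(1-o(1))\,\frac{N_0^2}2\cdot\frac{3k}2=(1+\delta-o(1))I.\eqno(6)$$

{\bf Lemma 2.} {\it Assign to every address any word of the right length. There
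are shifts $r_i$, integer matrices $W^{PQ}$, and at every address one query,
called correct, that spells the assigned word and has the following property.

At an address of the first kind, the numbers $s^TW^{PQ}e_j$ run through
$0,\ldots,m-1$ as $j$ runs through any group of $Q$. The correct $t$ selects the
$i$ smallest in each group.

At an address of the second kind, $s^TW^{PQ}t+g\ge0$, with equality only for the
correct query, which attains it.}

{\it Proof.} Fix $P,Q$, a group of $P$, a key and a group of $Q$. Let $d_i$ be
the residues to be spelled, and put $d_0=r_0=0$. We want to order the group of
$Q$ so that, for $i\le(1-1/k)m$, the number of its $i$-th neuron is congruent to
$(d_i-r_i)-(d_{i-1}-r_{i-1})$. This is possible if no residue is requested more
than $m/2^{k'}$ times.

For independent uniform $r_i$ the requests are independent and uniform. Since
$m/2^{k'}\ge k^4$, Chernoff's bound shows that a given residue is requested too
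often with probability $e^{-\Omega(k^2)}$. There are only $2^{O(k)}$ such events
in the whole network, so one choice of shifts avoids them all.

Now fix a group of $P$ and a neuron $j$ of $Q$. For each key let $\pi$ be the
place of $j$, counted from $0$, in the ordering just found. For each $a$ let
$\rho^*_a$ be the digit string assigned to this group at the address
$(P,Q,j,a)$. Lemma 1 gives the part of column $j$ of $W^{PQ}$ that belongs to
this group. $\square$

{\bf Lemma 3.} {\it One can interpret words as lists of nonzero patterns and
assign words to the addresses so that the lists partition $A\setminus\{0\}$.
Membership in the list of a given word is tested by a Boolean circuit of size
$nk^{O(1)}$. The assigned lists can be enumerated in time $N_0^{O(1)}$ and space
$nk^{O(1)}$.}

{\it Proof.} If $\log K\le\sqrt n$, then $I=(1-o(1))Kn$. Write the patterns
directly and pad with zeros. Each filled word wastes fewer than $n$ bits, which
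is a fraction $O(1/k)$ of its length. By (6) there is enough room.

Otherwise $n=O(k^2)$. Regard patterns as integers. A word describes an interval
by its first point, its length $u$, the number $l$ of points of $A$ in it, and
the index of this subset among the $\binom ul$ possible ones. The point $0$ is
omitted from the resulting list. Take consecutive intervals, each as long as
its word permits, and leave unused words empty. One more point raises
$\log\binom ul$ by at most $n$. So, until the points run out, each word has
length at most $\log\binom ul+O(n)$. The product of these binomial coefficients
is at most $2^I$, and (6) again gives enough room. Finally,
$\min(l,u-l)\le\log\binom ul\le nk^2$. Hence the smaller of the subset and its
complement is recovered from its lexicographic index, by binary search, in time
$k^{O(1)}$. $\square$

We fix these words and the matrices that Lemma 2 gives for them.

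\medskip
{\bf The fixed points.} Let $\Gamma$ be a Boolean circuit with two-input gates.
Its input is a vector $\eta\in\{0,1\}^n$ and a description of a query, each query
having exactly one description. It accepts if the description is well formed and
$\eta$ is on the list of the word spelled by the query. It does {\it not} test
whether the query is correct. It also computes:

\begin{itemize}
\item bits $\mu_{c,i}$, equal to $1$ just for the blocks $P$ and $Q$;
\item bits $v_{c,j}$, which form $s$ for the colour of $P$, $t$ for the colour
of $Q$, and zero for other colours;
\item integers $f_{c,j}$, equal for the colour of $P$ to the number of ones of
$s$ that precede $j$ in its group, and zero for other colours;
\item integers $g_c$ and $l_c$, equal to $g$ and $|s|$ for the colour of $Q$, and
zero for other colours.
\end{itemize}

Each coordinate of $s$ takes $k^{O(1)}$ gates, the heights have $O(k^3)$ bits,
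and the table of shifts takes $mk^{O(1)}$ gates. Also $kB\le2^k$ for large $k$.
Thus $\Gamma$ has $G=n2^kk^{O(1)}$ nodes, inputs included.

For every node introduce one neuron for each assignment of values to the node and
its arguments that agrees with its gate. At the output node keep only the
assignments with value $1$. Call these neurons $y$. Two of them conflict if they
give different values to some node. In a conflict-free state $|y|\le G$, and the
states with $|y|=G$ correspond one to one to accepted inputs. We represent the
value of a node by the sum of its own neurons that give it the value $1$. In
this way $\eta,\mu,v,f,g_c,l_c$ become linear functions of $y$.

Let $x_{c,i,j}$ conflict with every neuron that gives the value $0$ to
$\mu_{c,i}$ or to $v_{c,j}$. When $|y|=G$, these conflicts say precisely that
$x\le\bar x$, where $\bar x$ is $s$ in $P$, $t$ in $Q$ and zero elsewhere. With a
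large integer $M$ put
\begin{align*}
U={}&\sum_{P,Q}\big(x_P^TW^{PQ}x_Q-M|x_P||x_Q|\big)
-\sum_{{\rm groups}\ d}\binom{|x_d|}2\\
&+\sum_{c,i,j}x_{c,i,j}\,(f_{c,j}+g_c+Ml_c).
\end{align*}
The first sum is over all pairs of blocks with increasing colours. The function
$U$ is quadratic and vanishes when $x=0$.

{\bf Lemma 4.} {\it Fix a conflict-free $y$ with $|y|=G$, and let $x\le\bar x$.
Then $U(x)\ge0$, and $U(\bar x)=0$ if and only if the query is correct. Moreover:

{\rm(1)} if $U(x)>0$, switching off some neuron of $x$ lowers $U$;

{\rm(2)} if $U(x)=0$ and $x\ne0$, switching off some neuron of $x$ keeps $U=0$;

{\rm(3)} if $U(x)=0$, $x\ne\bar x$ and the query is correct, switching on some
neuron of $\bar x$ keeps $U=0$.}

{\it Proof.} For a finite set $X$ of nonnegative integers let
$D(X)=\sum_{j\in X}j-\binom{|X|}2$. Then $D\ge0$, with equality exactly for
initial segments. Removing the largest element lowers $D$ unless $X$ is an
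initial segment, in which case $D$ stays zero.

Let $s'\le s$ and $t'\le t$ be the parts of $x$. Identify the ones of $s$ in each
group with $0,1,2,\ldots$. Then
$$U=\sum_dD(s'_d)+M|t'|(|s|-|s'|)+s'^TW^{PQ}t'+g|t'|-\sum_d\binom{|t'_d|}2.$$
If $t'=0$, only the first sum remains. If $t'\ne0$ and $s'\ne s$, then for large
$M$ we have $U>0$, and removing any one of $t'$ lowers $U$. If $s'=s$, the first
two terms vanish and Lemma 2 applies. For a query of the first kind, $U$ is then
a sum of functions $D$ over the groups of $Q$, ordered as in Lemma 2. For a query
of the second kind, $t'$ is $0$ or $t$, and $U$ is respectively $0$ or
$s^TW^{PQ}t+g$. All the claims follow from these cases. $\square$

Add one more neuron $\nu$ and the visible neurons $\xi$. Let $Z$ exceed the
number of neurons, and put
$$\Delta=Z(G-|y|)+\sum_{c,j}v_{c,j}-|x|,\qquad
T=(1-\nu)(|x|+|y|)+Z\nu\Delta,$$
$$E=\big[\,E_c;\ |x|(G-|y|);\ U;\ T;\ \|\xi-\eta\|^2\,\big].\eqno(7)$$
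Call a conflict-free state {\it complete} if $|y|=G$ and $x=\bar x$. Then
$\Delta=0$ at complete states, and $\Delta\ge1$ at other conflict-free states. So
at a fixed point $\nu=1$ if and only if the state is complete.

Consider a fixed point. If $|y|<G$, the second term forces $x=0$. If $|y|=G$,
Lemma 4(1) forces $U=0$. If such a state is not complete, then $\nu=0$, and the
move of Lemma 4(2) would lower $T$ unless $x=0$. Thus at any incomplete fixed
point $x=0$ and $\nu=0$. Switching off a neuron of $y$ would now lower $T$ and
leave the earlier terms zero, so $y=0$. In all cases the last term forces
$\xi=\eta$.

Hence a fixed point is either the zero state or a complete state with $\nu=1$, a
correct query, and $\xi=\eta$ on the list of its word. By Lemma 3 there is
exactly one such state for each pattern of $A$. All of them have $E=0$. The
minimum of $E$ is attained at a fixed point, so all of them are ground states.
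No two differ in just one neuron, so they are strict minima. This proves (i) for
the network (7).

\medskip
{\bf A program for recall.} We now attach $o(N_0)$ neurons that find the nearest
pattern, build its ground state and switch themselves off. They use a second
copy of the data, held in threshold gates with large weights. Since they are off
at the end, this copy does not affect the final energy.

Number the addresses injectively by pairs $(i,j)$ with $i,j=O(N_0/\sqrt n)$,
using a mixed radix numbering. Let the integer $q_{ij}$ be the description of
the correct query. A threshold circuit of size $O(N_0/\sqrt n)$ decides from
$(i,j,u)$ whether $q_{ij}\ge u$. It first computes all the indicators
${\bf1}_{i=i'}$ and ${\bf1}_{j=j'}$. For each $i'$ one gate tests whether $i=i'$
and $\sum_{j'}q_{i'j'}{\bf1}_{j=j'}\ge u$. A last gate takes the disjunction.

Consider the following program, which can read the cue and call this comparison.
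It visits every address, finds the correct query by binary search, and goes
through its list. Starting with the pattern $0$, it keeps the nearest pattern
seen so far, together with its query. At the end it writes in a fixed place the
values of all nodes of $\Gamma$ on this pattern and query. If the winner is $0$,
it writes zeros instead.

On a Turing machine this takes time $N_0^{O(1)}$ and space $n2^kk^{O(1)}$,
including a description of $\Gamma$. So one step is a map $\Phi$ of
configurations, depending on the cue, that is computed by a threshold circuit of
size $o(N_0)$. We let $\Phi$ fix halting configurations. Another threshold circuit
$\Psi$ of size $o(N_0)$ first copies the written node values. Its last gate then
reports whether they form an accepting computation of $\Gamma$ with a correct
query.

\medskip
{\bf Running the program.} A bit is carried by a {\it pair} $(z^0,z^1)$ of
conflicting neurons. The pair is {\it empty} if both are off and {\it full}
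otherwise. Write a threshold gate as the sign of an affine function $\lambda$ of
the earlier neurons $z^1$, taking odd integer values. Let $e$ be the number of
empty earlier pairs of its circuit, inputs included, and let $L>\max|\lambda|$.
The gate's pair receives the term
$$(z^0+z^1)Le-(z^1-z^0)\lambda.\eqno(8)$$
Within a circuit these terms are combined lexicographically in the order of the
gates. A gate neuron then prefers to be on exactly when all earlier pairs are
full and it carries the right value. With full fixed inputs and no other
influence, the only fixed point is the right evaluation. From the empty state
the gates fill in order, with the right values.

For each $\xi_i$ take a {\it cue pair} with the term $-(z^1-z^0)(2\xi_i-1)$,
weighted above all gate terms. An empty cue pair has no influence on $\xi_i$. It
fills with the value of $\xi_i$, and from then on the two hold each other.

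Take three copies $C_0,C_1,C_2$ of the circuit for $\Phi$. Each reads the cue
pairs and the outputs of the previous copy, cyclically. To {\it hold} a copy
means to apply a dominating field that favours switching its neurons on. Its full
pairs then keep their values, because of the conflicts, and its empty pairs fill.
To {\it erase} a copy means to apply the opposite field. We use six phases,
namely for $i=0,1,2$ in turn:

\begin{itemize}
\item hold $C_i$, erase $C_{i-1}$, and leave $C_{i+1}$ free;
\item hold $C_{i+1}$ and erase the other two copies.
\end{itemize}

A free copy occurs only in its own terms and in those of the erased copy, and the
latter vanish once that copy is empty. So at every fixed point of a phase the
erased copies are empty and the others are full. Call a state {\it standard} if
$C_0$ is full and $C_1,C_2$ are empty. From a standard state, the six phases, each
run to its end, lead to a standard state and apply $\Phi^3$ to the configuration
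in $C_0$.

The phases are switched by {\it relays}. Let $E'$ be the energy built so far. Let
$h$ be an affine function, and let $\ell$ be an integer affine function that is
nonnegative on conflict-free states. A relay adds two neurons $\alpha,\beta$ and
the terms
$$\alpha(2\ell-1)+\beta(h-2\ell)+M'\beta(1-2\alpha),$$
with $M'$ large. Thus $\beta$ follows $\alpha$, and $\beta=1$ keeps $\alpha$ on.
When both are off the old neurons see $E'$, and $\alpha$ can switch on exactly
when $\ell=0$. When both are on the old neurons see $E'+h$. This has two
consequences.

(R1) If $\ell$ vanishes at all fixed points of $E'$, the new fixed points are
those of $E'+h$, with $\alpha=\beta=1$.

(R2) Start with the relay off, and suppose that along the old trajectories $\ell$
vanishes exactly at the end. Then the old network runs to its end, $\alpha$ and
$\beta$ switch on in this order, and the run continues under $E'+h$. Nothing moves
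between these two flips, since the extra term $2\ell$ is at its minimum.

Begin with the field of the first phase and add five relays in succession. For
each, $\ell$ counts the earlier relay neurons that are off, plus the pairs that
are not empty or full as the current phase requires. Its field $h$ forces the
earlier relay neurons on and changes the field on the copies to that of the next
phase.

Call a standard state {\it initial} if all relay neurons are off, and
{\it terminal} if all are on. By (R1) and (R2), the resulting machine has two
properties. All its fixed points are terminal. From an initial state, with cue
pairs empty or agreeing with $\xi$, it first reaches a terminal state at the end
of its run, having applied $\Phi^3$.

Two more relays double the number of steps and preserve these properties. The
first waits for a terminal state. Its field $h$ dominates the old energy, forces
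the old relay neurons off, holds $C_0$ and erases $C_1,C_2$. The second waits until
the first is on and the old machine is in an initial state. Its field is $-h$
plus a field forcing the first relay on. In both cases $\ell$ counts the
violations of the awaited condition. After the second relay switches on, the old
machine sees its original energy and runs again.

After $O(\log N_0)$ doublings we obtain a machine of $o(N_0)$ neurons that runs
the whole program in $N_0^{O(1)}$ flips. Denote its energy by $E_m$. Every term of
$E_m$ has a machine neuron as a factor. At the end of the run all machine neurons
and all $\xi_i$ are strictly stable.

\medskip
{\bf Joining the two networks.} Attach $\Psi$ to the outputs of $C_0$ by terms (8),
with total energy $E_\Psi$. In these terms add to $e$ the count of violations of
the terminal state, so that $\Psi$ waits for the machine. Each neuron of $\Psi$
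carrying a copied node value conflicts with the neurons $y$ that give this node
the opposite value. Let $(\psi^0,\psi^1)$ be the last pair of $\Psi$.

Let $z$ denote all neurons of the machine and of $\Psi$, and let $Z'$ exceed their
number. Add two last neurons $\kappa,\omega$, and put
$$E_\kappa=(1-\kappa)(|z|+2Z'\omega)+Z'\kappa,$$
$$E_v=\|\xi-\eta\|^2-\kappa|\xi|+\omega(2\nu+2\psi^0-1).$$
The final energy, in which $E_c$ counts all conflicts, is
$$\big[\,E_c;\ |x|(G-|y|);\ U;\ E_\kappa;\ E_m;\ E_\Psi;\
-\psi^1(|x|+|y|);\ T;\ E_v\,\big].\eqno(9)$$

We show first that no fixed point has $\kappa=1$. At such a point $E_\kappa$ forces
$\omega=1$, and then $E_v$ forces $\nu=\psi^0=0$. The machine is at a fixed point of
$E_m$, so it is terminal.

If $\psi^1=0$, the argument after (7) applies, since for $x,y,\nu$ it only switches
neurons off or flips $\nu$. As $\nu=0$, it gives $x=y=0$. Then no conflict blocks
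the first empty pair of $\Psi$, and this pair can fill, a contradiction.

If $\psi^1=1$, all of $\Psi$ is full and rightly evaluated. It holds an accepting
computation $y^*$ with a correct query, and the conflicts give $y\le y^*$. If
$y\ne y^*$, then $x=0$, and switching on a missing neuron of $y^*$ lowers the
seventh term without changing the earlier ones. If $y=y^*$, parts (1) and (3) of
Lemma 4 force $x=\bar x$. But then $\nu$ can switch on, again a contradiction.

So $\kappa=0$ at every fixed point, and $E_\kappa$ forces $z=0$ and $\omega=0$. The
remaining neurons see an energy of the form (7). The fixed points are therefore
among the same $K$ states, all of energy zero, and (i) follows as before.

It remains to prove (ii). In the rest state $\kappa=\omega=1$, the copy $C_0$ is full
and holds the starting configuration of the program, and all other hidden
variables are off. Each $\xi_i$ is in zero field until its cue pair fills, and is
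held afterwards. While the machine runs, $x$, $y$, $\nu$ and $\Psi$ stay off, and
$\kappa,\omega$ stay on. When it has finished, $\Psi$ is evaluated. This does not
disturb the machine, which is strictly stable.

If the winner is $0$, then $\psi^0$ switches on and $x,y,\nu$ stay off. Otherwise
$\psi^1$ switches on. The only possible flips then fill $y$ up to the winner's
computation $y^*$, and next fill $x$ while keeping $U=0$. By Lemma 4(3) this
continues until $x=\bar x$, and then $\nu$ switches on.

In both cases $\omega$ now switches off, then $\kappa$, and then all of $z$. None of
these neurons can switch on again, because of $E_\kappa$. Meanwhile $(x,y,\nu)$ does
not move. It is a strict minimum of the first four terms of (7), and the seventh
term of (9), when present, only opposes switching off. The visible neurons take
the value $\eta$ as their cue pairs empty. This last stage takes $O(N_0)$ flips and
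ends at the ground state of the winner.

The network has $(1+o(1))N_0$ neurons, and $\delta>0$ was arbitrary. $\square$

\medskip
For the Ising model, the Theorem says that when $K$ is superpolynomial in $n$, an
exactly degenerate ground state can be programmed with $(\frac32+o(1))\log N$ bits
per coupling, and with no more. For neural networks, it says that in this range
the removal of all spurious fixed points and exact nearest-pattern recall cost
only a vanishing fraction of additional neurons. The construction uses connections
of very different magnitudes. A trajectory that starts with the hidden neurons
away from rest still ends at a stored pattern, but not necessarily at a nearest
one.

\vskip 2mm
\noindent
[1] L.B.Litinsky. Highly symmetric neural networks of Hopfield type (exact
results). arXiv:cond-mat/9804165 (1998)\\{}
[2] L.B.Litinskii. Fixed points of Hopfield type neural networks.
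arXiv:cond-mat/9906197 (1999)\\{}
[3] J.D.Biamonte. Non-perturbative $k$-body to two-body commuting conversion
Hamiltonians and embedding problem instances into Ising spins. arXiv:0801.3800
(2008)\\{}
[4] M.Gu, A.Perales. Encoding universal computation in the ground states of Ising
lattices. arXiv:1204.1084 (2012)\\{}
[5] M.Anthony, E.Boros, Y.Crama, A.Gruber. Quadratic reformulations of nonlinear
binary optimization problems. Math. Program. {\bf162}, 115 (2017)\\{}
[6] I.K.Martin, A.G.Moore, J.T.Daly, J.J.Meyer, T.M.Ranadive. Design of general
purpose minimal-auxiliary Ising machines. arXiv:2310.16246 (2023)\\{}
[7] O.B.Lupanov. On the synthesis of circuits of threshold elements. Problemy
Kibernetiki {\bf26}, 109 (1973)\\{}
[8] R.Chaudhuri, I.Fiete. Associative content-addressable networks with
exponentially many robust stable states. arXiv:1704.02019 (2017)\\{}
[9] C.K.Chow. On the characterization of threshold functions. Proc. 2nd Symp. on
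Switching Circuit Theory and Logical Design, 34 (1961)\\{}
[10] D.Avis, L.Devroye, A.Deza. On the volumes of the elliptope, metric polytope,
and cut polytope. arXiv:2604.16735 (2026)\\{}
[11] B.Lindstr\"om. On a combinatorial problem in number theory. Canad. Math.
Bull. {\bf8}, 477 (1965)\\{}
[12] J.H{\aa}stad. On the size of weights for threshold gates. SIAM J. Discrete
Math. {\bf7}, 484 (1994)\\{}
[13] T.M.Cover. Enumerative source encoding. IEEE Trans. Inform. Theory {\bf19}, 73
(1973)\\{}
[14] P.Orponen. The computational power of discrete Hopfield nets with hidden
units. Neural Comput. {\bf8}, 403 (1996); Computing with truly asynchronous
threshold logic networks. Theor. Comput. Sci. {\bf174}, 123 (1997)
\end{document}
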